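# The Price of Playing Well Off the Equilibrium Path: Optimal Last-Iterate Rates under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-play in two-player zero-sum imperfect information extensive-form games (IIEFGs) with bandit feedback. Existing last-iterate guarantees in this setting bound the Nash gap, which can ignore how a policy behaves after a mistake. We ask that the profile played in each episode be near-optimal at *every* information set, conditionally on reaching it, and we determine what this costs. For horizon $H\ge2$ and $\alpha\ge\beta>0$, a Nash gap of $\widetilde O(k^{-\alpha})$ and a worst-information-set gap of $\widetilde O(k^{-\beta})$ can be guaranteed together, with high probability in all episodes $k$, if and only if
$$\alpha+(H-1)\beta\le 1/2 .$$
The optimal last-iterate rate for sequential rationality is therefore $\widetilde\Theta(k^{-1/(2H)})$, and a Nash rate of $\widetilde O(k^{-1/2})$ excludes every polynomial rate off the path. The lower bound holds for a central controller that sees everything. The upper bound is attained by players who see only their own trajectories and share no randomness. It is a statistical guarantee, with no claim of computational efficiency.

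## 1 Introduction

A Nash equilibrium (NE) of an IIEFG may prescribe poor play at information sets (infosets) that it never reaches. For example, it may fail to collect a win after an opponent's blunder. Sequential equilibrium (Kreps & Wilson, 1982) removes this defect by requiring optimal play at every infoset.

Anonymous (n.d.) gave a last-iterate rate of $\widetilde O(k^{-1/8})$ for the Nash gap of IIEFGs under bandit feedback. Their algorithm has two features that act off the equilibrium path. Every action keeps probability at least $1/(Ak)$, as in the perturbed games of Selten (1975). The regularizer is also weighted by a *virtual transition*, which gives each of the $X$ infosets weight at least $1/X$, however rarely it is reached. The whole tree is thus visited and regularized, while the guarantee concerns only values at the root. This suggests a question:

*How fast can the last iterate become good at every infoset under bandit feedback, and what does this cost in Nash gap?*

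The difficulty is circular. Players learn about an off-path infoset only by making the mistakes that lead to it, and the guarantee limits how often they may make those mistakes. Our contributions are as follows.

- We give an algorithm with Nash gap $\widetilde O(k^{-\alpha})$ and gap $\widetilde O(k^{-\beta})$ at every infoset, for any $\alpha\ge\beta\ge 0$ with $\alpha+(H-1)\beta=1/2$ (Theorem 5.1). The constants do not depend on the payoffs. To our knowledge, this is the first last-iterate rate for sequential rationality in IIEFGs with bandit feedback.
- We prove that this trade-off is optimal up to logarithmic factors, even with observed states and central control (Theorem 5.3).
- We replace the fixed virtual transition by barrier weights that follow the actual visitation probabilities. We show that any profile regularized in this way is connected to an exactly regularized one through profiles that are good at every infoset (Lemma 4.2). We also show that a player who has something at stake can always signal to the opponent without leaving such profiles.

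## 2 Related Works

### 2.1 Last-iterate Convergence under Bandit Feedback

Kozuno et al. (2021), Bai et al. (2022) and Fiegel et al. (2023) bound the Nash gap of the average iterate in IIEFGs. For the last iterate, Cai et al. (2023) obtained $\widetilde O(k^{-1/8})$ in matrix games, and Anonymous (n.d.) extended this rate to IIEFGs. Fiegel et al. (2026) improved both to $\widetilde O(k^{-1/4})$ with a log-barrier. When the opponent's actions are observed, Hait et al. (2026) reach $\widetilde O(k^{-1/2})$ in matrix games by solving estimated barrier-regularized games; see also Zhang (2026a). Liu et al. (2024) study guarantees that hold in all episodes for a single agent, measured from the initial state. For Markov games, the last-iterate results of Cai et al. (2023) and Zhang (2026b) assume bounded hitting times under all policies, so no state is off the path.

Fiegel et al. (2025) give an $\Omega(k^{-1/4})$ lower bound for $L^2$ convergence, under the hypothesis that one player's sampled actions are never observed. Our theorem allows $\alpha>1/4$ in a different regime. It holds with probability $1-\delta$ for a given $\delta$. Moreover, our players use their own sampled actions and pass information through their choices of policy, a possibility that Fiegel et al. (2025) themselves point out.

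### 2.2 Equilibrium Refinements and Borrowed Techniques

When the game is known, refinements can be computed by linear programming (Miltersen & Sørensen, 2010) or approximated by regret minimization in perturbed games (Farina et al., 2017). The closest work to ours is Bernasconi et al. (2024), who prove last-iterate convergence to extensive-form perfect equilibria with exact gradients. Fudenberg & Levine (2006) study how limited experimentation leaves off-path play unlearned.

We borrow several ideas. These are fixed-point homotopies (Browder, 1960; Herings & Peeters, 2010), barrier weights that depend on the current point (Lee & Sidford, 2014), exploration by growing a certified set (Sui et al., 2015), the determinant potential (Abbasi-Yadkori et al., 2011), and signalling through bandit feedback (Boursier & Perchet, 2019). Our hard instance is a two-player version of the familiar combination lock of reinforcement learning.

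## 3 Preliminaries

**Games.** We use the partially observable Markov game model of Anonymous (n.d.). An episode has $H$ steps. At step $h$ the max-player and the min-player see their respective infosets of a hidden state $s_h$. They act simultaneously, and both observe the reward $r_h\in[0,1]$ paid to the max-player. The states form a tree and both players have perfect recall. The players have $X$ and $Y$ infosets, and $A$ and $B$ actions.

Let $p_{1:h}(s)$ be the product of the chance probabilities on the path to $s$. For $\kappa\in(0,1]$, the class $\mathfrak G(H,n,\kappa)$ consists of the games with $XA+YB\le n$ and $\sum_{s\in I}p_{1:h}(s)\ge\kappa$ for every infoset $I$. Some such condition is needed, since chance could otherwise hide an infoset for arbitrarily long. Note that $n\ge 2H$.

**Sequence Form.** A profile is $z=(\mu,\nu)$, with action probabilities $z(a|I)$. A *sequence* is a pair $i=(I,a)$. We write $z_i$ for the product of the owner's action probabilities on the path up to and including $a$. We write $z_I$ for the same product stopped before $I$.

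The relations $j\succeq i$ and $j\succeq I$ mean that the path of $j$ contains $i$, respectively $I$. The infosets immediately following $i$ form the set $\mathrm{ch}(i)$. Let $\rho_z(I)\le z_I$ be the probability of visiting $I$.

With $R=\sum_h r_h$, the value $V(z)=\mathbb E_zR$ is bilinear in the two sequence forms. The payoff of player $P$ is $V_P=\sigma_PV$, where $\sigma_{\max}=1$ and $\sigma_{\min}=-1$. We write $i\in P$ for the sequences of $P$.

**Learning Objective.** The Nash gap $\mathrm{NEGap}(z)$ is the sum of the two players' best unilateral gains. For a fully mixed $z$ and an infoset $I$ of player $P$, define
$$\mathrm{Gap}_z(I)=\max_{z'}\frac{V_P(z')-V_P(z)}{\rho_z(I)},\qquad \mathrm{SeqGap}(z)=\max_I\mathrm{Gap}_z(I),$$
where $z'$ differs from $z$ only in $P$'s behavior at $I$ and its descendants. Thus $\mathrm{Gap}_z(I)$ is the best gain conditional on $I$ under Bayesian beliefs. Summing over first-step infosets gives $\mathrm{NEGap}\le2\,\mathrm{SeqGap}$. We bound both gaps for the profile $z^k$ actually played in episode $k$, for all $k$ simultaneously.

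**Information Available to the Players.** Each player knows their own infoset tree and the common inputs $H,n,\kappa,\delta,\alpha,\beta$. Each observes only their own infosets, their own actions and the rewards. There is no side channel and no shared randomness. The players do follow a common schedule.

**Additional Notations.** A *constant* is a positive number depending only on $(H,n,\kappa)$ such that, for fixed $H$, it and its inverse are at most polynomial in $n/\kappa$. The notation $O(\cdot)$ hides constants, and $\widetilde O(\cdot)$ also hides logarithms.

## 4 Algorithm

The algorithm runs in phases. Each phase has a Nash tolerance $\eta$ and a conditional tolerance $\varepsilon$, with $0<\eta\le\varepsilon\le1$. Put $\tau=\eta\varepsilon^{H-1}$. Play is divided into *blocks* of $N=\widetilde O(\tau^{-2})$ episodes with a fixed profile. The parameters $N,\theta,\gamma,\lambda_0,\bar l,\Lambda_2$ used below are fixed in Appendix C.1.

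### 4.1 From Virtual Transitions to Weights that Follow Visitation

A barrier weight $\omega$ at an infoset visited with probability $\rho$ distorts conditional values by about $\omega/\rho$. The weight should also dominate the sampling noise, which is about $\tau\sqrt\rho$. No single weight meets both needs for all relevant $\rho$, so we use
$$W(\rho)=\min\{\varepsilon\rho,\eta\},\qquad W_z(I)=W_z(I,a)=W(\rho_z(I)).$$
The function $W$ is nondecreasing, and
$$W(c\rho)\le cW(\rho)\ \ (c\ge1),\qquad \tau\rho\le\eta\rho\le W(\rho)\le\rho\ \ (\rho\le 1).\tag{1}$$

**Definition 4.1.** Weights $(\omega_i)_{i\in P}$ are a *certificate* for $P$ at a fully mixed $z$ if every unilateral deviation $z'$ of $P$ satisfies
$$V_P(z')-V_P(z)=\sum_{i\in P}\omega_i\,(1-z_i'/z_i).\tag{2}$$
For $\Lambda\ge1$, player $P$ is *$\Lambda$-safe* if some certificate has $W_z(i)/\Lambda\le\omega_i\le\Lambda W_z(i)$ for all $i\in P$. A profile is $\Lambda$-safe if both players are.

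For positive weights, (2) is the first-order condition for $P$'s policy to maximize $V_P+\sum_i\omega_i\log z_i$. A deviation below $I$ gains at most $\sum_{j\succeq I}\omega_j\le n\Lambda W_z(I)$. Hence a $\Lambda$-safe profile satisfies
$$\mathrm{NEGap}(z)\le n\Lambda\eta,\qquad\mathrm{SeqGap}(z)\le n\Lambda\varepsilon.\tag{3}$$

Since the weights depend on $z$, we no longer have a single convex-concave regularized game. The following lemma takes its place.

**Lemma 4.2 (Connectivity).** *Suppose every infoset has positive probability under fully mixed play, and $z^0$ is $\Lambda$-safe. Then some connected set of $25n^{14}\Lambda^5$-safe profiles contains both $z^0$ and a $1$-safe profile.*

### 4.2 Certified Search

The *statistics* of player $P$ are the numbers $\rho_z(I)$ and
$$U_z(I,a)=\sigma_P\,\mathbb E_z\big[\mathbf 1\{I\text{ visited}\}\,\big(z(a|I)-\mathbf 1\{a\text{ played at }I\}\big)R\big]$$
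for $P$'s own infosets. In each block, $P$ estimates these and $V(z)$ by rounded sample means. Hats denote estimates, and $\widehat W=W(\widehat\rho)$.

Suppose for now that the players can exchange estimates. A *model* is any game on the two infoset trees that satisfies the positivity hypothesis of Lemma 4.2. We represent it by the vector $M\in[0,1]^d$, $d\le n^2$, with entries
$$\sum_{s\in x\cap y}p_{1:h}(s)\qquad\text{and}\qquad\sum_{s\in x\cap y}p_{1:h}(s)\,\bar r_h(s,a,b).$$
Here $x,y$ are infosets of the two players at the same step $h$, and $\bar r_h$ is the mean reward.

Each statistic $f$, attached to an infoset $I_f$, has the form $\langle\phi_f(z),M\rangle$. The map $\phi_f$ is known and continuous, with values in $[-1,1]^d$; for $U$ this follows from (4) in Appendix A. After blocks at $z_0,\dots,z_l$, put
$$\Sigma_l=\frac{\theta^2}{n^2}\mathrm{Id}+\sum_{t\le l}\sum_f\frac{\phi_f(z_t)\phi_f(z_t)^\top}{\widehat W_{z_t}(I_f)^2},\qquad \mathrm{Nov}_l(z)=\max_f\frac{\|\phi_f(z)\|_{\Sigma_l^{-1}}}{W^M_z(I_f)},$$
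where $W^M$ is computed in the model $M$. The novelty $\mathrm{Nov}_l(z)$ measures how far $z$ lies beyond the data.

> **Algorithm 1: Certified search from $z_0$.** For $l=0,1,\dots,\bar l$:
> 1. Play a block at $z_l$.
> 2. Choose a model $M$ in which each statistic $f$ at each $z_t$, $t\le l$, is within $\theta\widehat W_{z_t}(I_f)$ of its estimate.
> 3. Choose a connected set $\mathcal C$ of profiles that are $\Lambda_2$-safe in $M$, containing $z_0$ and a profile $z^\star$ that is $1$-safe in $M$.
> 4. If $\mathrm{Nov}_l(z^\star)\le4$, return $z^\star$. Otherwise choose $z_{l+1}\in\mathcal C$ with $\mathrm{Nov}_l(z_{l+1})=4$.

One player can also run Algorithm 1 alone against a fixed opponent. The opponent's policy is then treated as part of chance, and the second player of the model is a dummy with one action and one infoset per step. The dummy is always $1$-safe, and its statistics are known.

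### 4.3 Signalling without Leaving the Safe Profiles

For $i=(I,a)$ and $\lambda\in[0,1/2]$, the *probe* $z[i,\lambda]$ replaces $z(\cdot|I)$ by
$$z(\cdot|I)+\lambda z(a|I)\big(e_a-z(\cdot|I)\big).$$
This multiplies the probability of every episode by a factor in $[1-\lambda,1+\lambda]$. A player's *sweep* from $z$ lists the probes for all of their sequences at $\lambda=\lambda_0$, then at $2\lambda_0$, and so on up to $1/2$. The list of sequences is padded to length $n$ by repetition.

For a player $P$, and for $z,z'$ differing only in the other player's policy, define the *distance* and the *stake*
$$D_P(z,z')=\max_{i=(I,a)\in P}\max\left\{\frac{|\rho_{z'}(I)-\rho_z(I)|}{W_z(I)},\frac{|U_{z'}(i)-U_z(i)|}{W_z(I)},\frac{|V(z')-V(z)|}{\gamma\tau}\right\},\qquad S_P(z)=\max_{i\in P}\frac{|U_z(i)|}{W_z(i)}.$$
Player $P$ can compute plug-in estimates $\widehat D_P$ and $\widehat S_P$ from two blocks.

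To *send a bit over $(z,z')$* to $P$, the other player produces a block at $z$, followed by a block at $z'$ for bit 1 or at $z$ for bit 0. Player $P$ reads 1 if $\widehat D_P>2\theta$.

In Algorithm 2, one player is the *mover* $\mathsf m$ (he) and the other is the *watcher* $\mathsf w$ (she).

> **Algorithm 2: Probe and call at $z$.** For each $z'$ in the mover's sweep from $z$:
> 1. Play blocks at $z$ and $z'$. The watcher is *alarmed* if $\widehat D_{\mathsf w}(z,z')>4\theta$ and $\widehat S_{\mathsf w}(z')>2\theta$.
> 2. For each probe in the watcher's sweep from $z'$:
>    - Let $z''$ be that probe if she is alarmed, and $z''=z'$ otherwise. Play blocks at $z'$ and $z''$.
>    - The mover *hears* her if $\widehat D_{\mathsf m}(z',z'')>4\theta$. He sends the bit "heard" over $(z,z')$.
>    - He stops if he heard her. She stops if she is alarmed and reads 1. The pairs $(z,z')$ and $(z',z'')$ then form a two-way *link*.
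>
> If the sweep ends, report that there is no link.

> **Algorithm 3: Main algorithm.** Start with the uniform profile $z$. In phase $m=0,1,\dots$, set $\eta=2^{-\alpha m}$ and $\varepsilon=2^{-\beta m}$. First with the max-player as mover, and then with the min-player as mover:
> 1. Run Algorithm 2 at $z$.
> 2. If there is a link, round both policies and exchange them and the trees over the link. Run Algorithm 1 jointly, exchanging estimates over the link. Set $z$ to its output and end the phase.
> 3. Otherwise the mover runs Algorithm 1 alone and repeats its output until $\bar l+1$ blocks have elapsed. Set $z$ to that output.

**Computation.** The choices in Algorithm 1 follow a fixed deterministic rule applied to rounded data, so both players make the same choices. We do not give an efficient implementation. If a step is impossible, the player keeps their current policy; this happens only on the failure event.

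## 5 Analysis

### 5.1 Upper Bound of Last-iterate Convergence

**Theorem 5.1.** *Let $\alpha\ge\beta\ge0$ satisfy $\alpha+(H-1)\beta=1/2$, and let $\delta\in(0,1)$. Suppose both players run Algorithm 3 on a game in $\mathfrak G(H,n,\kappa)$. With probability at least $1-\delta$, for all $k\ge1$,*
$$\mathrm{NEGap}(z^k)\le C\left(\frac{\log^5(2k/\delta)}{k}\right)^{\alpha},\qquad \mathrm{SeqGap}(z^k)\le C\left(\frac{\log^5(2k/\delta)}{k}\right)^{\beta},$$
*where $C$ is polynomial in $n/\kappa$ for fixed $H$.*

**Remark 5.2.** Taking $\alpha=\beta$ gives the rate $\widetilde O(k^{-1/(2H)})$ at every infoset. For $H\ge2$, taking $\alpha=1/4$ keeps the Nash exponent of Fiegel et al. (2026) and adds the rate $\widetilde O(k^{-1/(4H-4)})$ at every infoset. Conditional gains are continuous in policies and beliefs. So if $\beta>0$, then on the event of the theorem every limit point of the iterates and their beliefs is a sequential equilibrium.

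**Proof Sketch.** We show that every profile played is $\Lambda$-safe for a constant $\Lambda$. Safety forces each player to reach each of their own infosets with weight $z_I\gtrsim\tau/\varepsilon$. Every infoset is then visited with probability $\gtrsim\tau^2/\varepsilon^2$, which makes blocks of $\widetilde O(\tau^{-2})$ episodes accurate enough.

Algorithm 1 plays only profiles certified by past data. Each round multiplies $\det\Sigma_l$ by at least 5, so it stops after logarithmically many rounds.

In Algorithm 2, a watcher with a stake can move $V$ by $\gtrsim\theta\tau$, which the mover detects. If she is never alarmed, linearity shows that he cannot make her unsafe by searching alone. Each phase therefore takes $\widetilde O(\tau^{-2})=\widetilde O(2^m)$ episodes. The full proof is in Appendices A–C.

### 5.2 Lower Bound of Last-iterate Convergence

**Theorem 5.3.** *Let $H\ge2$, and let $(\eta_k)$ and $(\varepsilon_k)$ be positive sequences. Consider any algorithm that chooses both policies and observes all states, actions and rewards. Suppose that on each game in $\mathfrak G(H,4^{H+1},1)$, with probability at least $3/4$, it has $\mathrm{NEGap}(z^k)\le\eta_k$ and $\mathrm{SeqGap}(z^k)\le\varepsilon_k$ for all $k$. Then every $K$ with $\varepsilon_K\le1/12$ satisfies*
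$$\varepsilon_K^2\sum_{k<K}\eta_k^2\,(2\varepsilon_k)^{2H-4}\ge\frac1{288}.$$
*In particular, $\eta_k=\widetilde O(k^{-\alpha})$ and $\varepsilon_k=\widetilde O(k^{-\beta})$ with $\beta>0$ require $\alpha+(H-1)\beta\le1/2$.*

**Proof Sketch.** We hide a two-armed bandit behind $H-1$ consecutive joint mistakes. The first has probability at most $\eta_k^2$, and each later one at most $4\varepsilon_k^2$. Playing the bandit well requires about $\varepsilon_K^{-2}$ visits. See Appendix D.

**Remark 5.4.** If $\eta_k=\widetilde O(k^{-1/2})$, then $\varepsilon_K$ is at least inverse polylogarithmic. By a union bound over $k$, the theorem also covers per-episode guarantees with polylogarithmic dependence on $1/\delta$ for algorithms that do not take $\delta$ as input. This is the form of guarantee in Anonymous (n.d.). It does not cover guarantees that hold only in expectation.

## 6 Conclusion

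For $H\ge 2$ and $\alpha\ge\beta>0$, the last-iterate exponents attainable together for the Nash gap and the sequential gap are exactly those with $\alpha+(H-1)\beta\le1/2$. Hidden states and decentralized observations do not shrink this region. Our algorithm relies on signalling, has large constants, and gives no guarantee against an opponent who ignores the protocol. Whether an efficient mirror-descent method attains the same region remains open.

## A Properties of Safe Profiles

In sequence form, the probe at $i=(I,a)\in P$ is $z+\lambda d^i$, where
$$d^i_j=z_j\big(\mathbf 1\{j\succeq i\}-z(a|I)\mathbf 1\{j\succeq I\}\big).$$
It multiplies the probability of an episode by $1+\lambda\mathbf 1\{I\text{ visited}\}(\mathbf 1\{a\text{ played at }I\}-z(a|I))$. Hence
$$V_P(z+\lambda d^i)-V_P(z)=-\lambda U_z(i).\tag{4}$$

Any unilateral deviation $z'$ of $P$, with ratios $q_i=z_i'/z_i$ and $q_I=z'_I/z_I$, satisfies
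$$z'-z=\sum_{i\in P}q_i\,d^i.\tag{5}$$
Indeed, $\sum_az(a|I)q_{(I,a)}=q_I$. So coordinate $j$ of the right side is $z_j\sum(q_{(I,a)}-q_I)$, summed along the path of $j$, and this telescopes to $z_j(q_j-1)$.

**Lemma A.1.** *For any function $g$ on the infosets of $P$, the weights*
$$\omega_i=U_z(i)+z(a|I)g(I)-\sum_{I'\in\mathrm{ch}(i)}g(I'),\qquad i=(I,a),\tag{6}$$
*form a certificate. Every certificate has this form, with $g(I)=\sum_{j\succeq I}\omega_j$.*

*Proof.* Given (6), equations (4) and (5) yield
$$V_P(z')-V_P(z)=-\sum_iq_iU_z(i)=-\sum_iq_i\omega_i+\sum_{I\text{ at step }1}g(I).$$
Taking $z'=z$ shows that the last sum equals $\sum_i\omega_i$, which proves (2). Conversely, applying (2) to a probe and using (4) gives $U_z(i)=\sum_{j\succeq i}\omega_j-z(a|I)\sum_{j\succeq I}\omega_j$. This is (6). ∎

**Lemma A.2.** *Let $P$ be $\Lambda$-safe at $z$, and put $c_\Lambda=2n\Lambda^2$. All infosets and sequences below belong to $P$.*

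*(a) We have $z(a|I)\ge W_z(I)/(c_\Lambda\rho_z(I))\ge\eta/c_\Lambda$ and $z_I\ge c_\Lambda^{-H}\tau/\varepsilon$.*

*(b) If $|U_z(I,a)|\le W_z(I)/(2\Lambda)$, then $z(a|I)\ge1/c_\Lambda$.*

*(c) Keep $P$'s policy and change the opponent's policy or the model. If each $\rho(I)$ changes by a factor in $[1/2,2]$ and each $U(i)$ changes by at most $W_z(i)/(2\Lambda)$, then $P$ is $4\Lambda$-safe.*

*(d) If $P$ deviates with all $q_i\in[1/2,2]$, then $P$ is $4\Lambda$-safe.*

*(e) If $P$ is also $\Lambda$-safe at a unilateral deviation $z'$, then $c_\Lambda^{-H}\le q_i\le c_\Lambda^H$ for all $i$.*

*Proof.* In (6) we have $0\le g(I)\le n\Lambda W_z(I)$, so
$$W_z(I)/\Lambda\le U_z(I,a)+n\Lambda\, z(a|I)W_z(I).\tag{7}$$
This gives (b).

(a) Note that $|U_z(I,a)|=\rho_z(I)z(a|I)\,\big|\mathbb E[R|I]-\mathbb E[R|I,a]\big|\le H\rho_z(I)z(a|I)$. With (7) and (1), this gives the first claim. Since $\rho_z(I)\le z_I$, it follows that $z_{(I,a)}\ge\min\{\varepsilon z_I,\eta\}/c_\Lambda$. By induction, $z_i\ge c_\Lambda^{-h}\eta\varepsilon^{h-1}$ for sequences at step $h$. The parent sequence of an infoset lies at step at most $H-1$, and first-step infosets have $z_I=1\ge\tau/\varepsilon$. This gives the second claim.

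(c) Keep $g$ in (6). The new weights lie in $[W_z/(2\Lambda),2\Lambda W_z]$, and $W$ changes by a factor in $[1/2,2]$.

(d) Subtracting two instances of (2) shows that $(q_i\omega_i)_i$ is a certificate at the new profile. Both the weights and $W$ change by factors in $[1/2,2]$.

(e) Let $v$ be the gain at $z$ from switching to the behavior of $z'$ at and below $I$. By (2), $q_Iv=\sum_{j\succeq I}\omega_j(q_I-q_j)$. The reverse switch at $z'$ gains $-q_Iv$, which is at most $n\Lambda W_{z'}(I)$. Since $\rho_{z'}(I)=q_I\rho_z(I)$,
$$\sum_{j\succeq I}\omega_jq_j\le n\Lambda\big(q_IW_z(I)+W_{z'}(I)\big)\le2n\Lambda\max\{1,q_I\}W_z(I).$$
Thus $q_{(I,a)}\le c_\Lambda\max\{1,q_I\}$. Induction gives the upper bound, and symmetry gives the lower bound. ∎

**Lemma A.3 (Indifferent players are safe).** *If all action probabilities of $P$ are at least $1/c$ and $S_P(z)\le n$, then $P$ is $2(4nc)^H$-safe.*

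*Proof.* In (6), take $g(I)=(4nc)^{H-h+1}W_z(I)$ at step $h$. There are at most $n$ children, and $W_z$ does not increase along the tree. Hence
$$1\le-n+3n(4nc)^{H-h}\le\omega_i/W_z(i)\le n+(4nc)^H\le2(4nc)^H.\qquad∎$$

**Lemma A.4 (Stakes are visible).** *Let $z$ be $\Lambda$-safe in a game of $\mathfrak G(H,n,\kappa)$, and put $\gamma_\Lambda=\kappa c_\Lambda^{-2H}$.*

*(a) Every infoset has $W_z(I)\ge\gamma_\Lambda\max\{\tau^2,\tau\sqrt{\rho_z(I)}\}$.*

*(b) If $0<\theta\le1/(2\Lambda)$ and $S_P(z)\ge\theta$, then $|U_z(j)|\ge\theta\gamma_\Lambda\tau$ for some $j\in P$.*

*Proof.* Lemma A.2(a) applied to the opponent gives
$$\rho_z(I)\ge z_I\,\kappa c_\Lambda^{-H}\tau/\varepsilon.\tag{8}$$
Applying it to the owner as well gives $\rho_z(I)\ge\gamma_\Lambda\tau^2/\varepsilon^2$. With $\eta\ge\tau$, this proves (a).

For (b), choose $j=(J,a)\in P$ at the earliest possible step with $|U_z(j)|\ge\theta W_z(j)$. Lemma A.2(b) applies to every proper ancestor of $J$, so $z_J\ge c_\Lambda^{-H}$. Then (8) gives $W_z(J)\ge\gamma_\Lambda\tau$. ∎

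## B Proof of the Connectivity Lemma

We use the following theorem of Browder (1960). *If $Z\subset\mathbb R^d$ is nonempty, compact and convex, and $T:[0,1]\times Z\to Z$ is continuous, then $\{(u,z):T(u,z)=z\}$ has a connected subset meeting both $\{0\}\times Z$ and $\{1\}\times Z$.*

*Proof of Lemma 4.2.* **The homotopy.** Let $\omega^0$ be certificates witnessing that $z^0$ is $\Lambda$-safe. Put $F=25n^{14}\Lambda^4$ and $\Lambda'=\Lambda F$. Let $Z$ be the product of the sequence-form polytopes. For a small $\zeta>0$, put $\widetilde W_z=\max\{W_z,\zeta\}$.

Let $\mathrm{clip}_i(z)$ be the point of $[\widetilde W_z(i)/\Lambda',\Lambda'\widetilde W_z(i)]$ nearest to $\omega_i^0$, and set
$$\omega_i(u,z)=(1-u)\,\mathrm{clip}_i(z)+u\,\widetilde W_z(i).$$
Define $T(u,z)$ by letting each player $P$ maximize $V_P+\sum_{i\in P}\omega_i(u,z)\log z'_i$ against the opponent's policy in $z$. The weights lie in a compact subset of $(0,\infty)$. The maximizers are therefore unique and uniformly bounded away from zero, so $T$ is continuous.

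At a fixed point, $z$ is fully mixed and $\omega(u,z)$ gives certificates. Inequality (7) then holds with $\widetilde W$ and $\Lambda'$. Since $\rho_z\le\widetilde W_z/\eta$, it gives $z(a|I)\ge\eta/c_{\Lambda'}$, whatever $\zeta$ is. So $W_z$ has a positive lower bound at fixed points that is independent of $\zeta$. Choose $\zeta$ below this bound. Then $\widetilde W_z=W_z$ at all fixed points.

Every fixed point is now $\Lambda'$-safe, and those with $u=1$ are $1$-safe. By Browder's theorem, it remains to show that any fixed point $z$ with $u=0$ equals $z^0$.

**The zero-sum identity.** Write $\omega=\mathrm{clip}(z)$ and $q_i=z_i/z_i^0$. Apply (2) to each player at $z^0$ deviating to their policy in $z$, and to each player at $z$ deviating to their policy in $z^0$. The four gains sum to zero, so
$$\sum_i\big[\omega_i^0(1-q_i)+\omega_i(1-1/q_i)\big]=0.\tag{9}$$
If $\omega_i=\omega_i^0$, the summand is $-\omega_i(q_i+1/q_i-2)\le0$. Hence $\omega=\omega^0$ implies $z=z^0$. Suppose, for a contradiction, that $\omega\ne\omega^0$.

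Call an infoset *clipped* if one of its sequences is of either of the following kinds:

- *raised*: $\omega_i^0<\omega_i=W_z(i)/(\Lambda F)$, which implies $W_z(i)>FW_{z^0}(i)$;
- *lowered*: $\Lambda FW_z(i)=\omega_i<\omega_i^0$, which implies $W_{z^0}(i)>FW_z(i)$.

Let $\pi,\pi_0>0$ be the probabilities of visiting some clipped infoset under $z$ and $z^0$. By (9), every sequence $i$ at an unclipped infoset satisfies
$$\omega_i\,(q_i+1/q_i-2)\le2n\max\left\{\frac{W(\pi)}{\Lambda F},\ \Lambda W(\pi_0)\right\}.\tag{10}$$

An *entry pair* is a pair $(x,y)$ of infosets of the two players at the same step such that at least one is clipped and no proper ancestor of either is clipped. There are at most $n^2$ entry pairs. By perfect recall, an episode visits a clipped infoset exactly when it visits an entry pair. The probability of $(x,y)$ under $z$ is $q_xq_y$ times its probability under $z^0$. Here $q_x,q_y$ are the ratios of the parent sequences, which lie at unclipped infosets.

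We use two elementary facts. By (1), $W(\rho)>cW(\rho')$ with $c\ge1$ implies $\rho>c\rho'$. Also, $q+1/q-2\ge q/2$ for $q\ge4$.

**Case 1: $W(\pi)>FW(\pi_0)/n^2$.** The right side of (10) is at most $2n^3\Lambda W(\pi)/F$. Some entry pair has probability at least $\pi/n^2$ under $z$. Its probability under $z^0$ is at most $\pi_0<n^2\pi/F$. So one of its parent sequences has $q_i\ge\sqrt F/n^2$.

The infoset of this sequence has probability at least $\pi/n^2$ under $z$, so $\omega_i\ge W(\pi)/(n^2\Lambda F)$. Then (10) gives $\sqrt F\le4n^7\Lambda^2$, contradicting $\sqrt F=5n^7\Lambda^2$.

**Case 2: $W(\pi)\le FW(\pi_0)/n^2$.** The right side of (10) is at most $2n\Lambda W(\pi_0)$. Some entry pair has probability at least $\pi_0/n^2$ under $z^0$. A clipped infoset $I$ in this pair satisfies
$$W_z(I)\le W(\pi)\le FW(\pi_0)/n^2\le FW_{z^0}(I).$$
So $I$ has no raised sequence and must have a lowered one, which gives $\rho_z(I)<\pi_0/F$.

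One parent sequence of the pair therefore has $1/q_i\ge\sqrt F/n$. It also has $\omega_i=\omega_i^0\ge W(\pi_0)/(n^2\Lambda)$. Then (10) gives $\sqrt F\le4n^4\Lambda^2$, again a contradiction. ∎

## C Proof of the Upper Bound

### C.1 Parameters and Estimation

Define $\Gamma(\Lambda)=2(8n^2\Lambda^2)^H\ge4\Lambda$ and the constants
$$\Lambda_0=2\Gamma(4),\quad\Lambda_1=\Gamma(\Lambda_0),\quad\Lambda_2=25n^{14}(64\Lambda_1)^5,\quad\Lambda_*=4\Lambda_2,\quad C_*=c_{\Lambda_*}^H,\quad\gamma=\gamma_{\Lambda_*}/12.$$
In phase $m$ we have $\tau=2^{-m/2}$. Put $L=m+1$.

There is a constant $C_1$ such that, for every $\theta\in(0,1]$, the integer $\bar l=\lceil C_1\log(2/(\theta\tau))\rceil$ satisfies
$$5^{\bar l}>\left(1+\frac{2n^5(\bar l+1)}{(\theta\gamma\tau^2)^2}\right)^{n^2}.\tag{11}$$
Take $\theta=c/L$. Then $\bar l\le1+C_1(\log(2/c)+2L)$, so a small enough constant $c$ ensures
$$\theta\le\frac1{100nC_*^2},\qquad24\Lambda_2\,\theta\sqrt{n(\bar l+1)}\le1.\tag{12}$$

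Let $\lambda_0$ be the largest power of two not exceeding $\theta\gamma\tau/H$. Suppose the sequence probabilities of $P$'s opponent change by factors in $[1-\lambda_0,1+\lambda_0]$. Then $P$'s statistics at $I$ change by at most $\lambda_0H\rho_z(I)$, and $V$ changes by at most $\lambda_0H$. By (1),
$$D_P(z,z')\le\theta\quad\text{for any such change.}\tag{13}$$

Sample means are rounded to a grid of mesh $\theta\gamma\tau^2/20$. Policies are rounded so that sequence probabilities change by factors in $[1-\lambda_0,1+\lambda_0]$. Each estimate takes $O(L)$ bits. By Lemma A.2(a), so does a rounded safe policy.

A sweep has $O(L)$ probes and $\bar l=O(L)$. A phase therefore uses at most $J_m=O(L^2)$ blocks.

Call a block at $z$ *accurate* if each statistic $f$ is estimated within $\theta W_z(I_f)/10$, and $V(z)$ within $\theta\gamma\tau/10$.

**Lemma C.1.** *Let $N=\lceil C_2(\theta\tau)^{-2}\log(2L/\delta)\rceil$ for a large enough constant $C_2$. Given the past, a block at a $\Lambda_*$-safe profile is accurate with probability at least $1-\delta/(2J_mL^2)$.*

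*Proof.* The samples of a statistic at $I$ are i.i.d., bounded by $H$, and have second moment at most $H^2\rho_z(I)$. Apply Bernstein's inequality and a union bound. With the stated probability, all these errors are
$$O\big(\theta\tau\sqrt{\rho_z(I)/C_2}+\theta^2\tau^2/C_2\big),$$
and the error in $V$ is $O(\theta\tau/\sqrt{C_2})$. By Lemma A.4(a), for large $C_2$ these are at most half the allowed errors. The rounding errors are also at most half. ∎

Consider accurate blocks at $z$ and $z'$, where $z'$ is $z$ or a probe from $z$. Each numerator in $\widehat D_P$ is off by at most $\theta/4$ times its true denominator. Each denominator is off by a factor in $[0.9,1.1]$. Thus, for $t\in\{2,4\}$,
$$\widehat D_P>t\theta\ \Rightarrow\ D_P>(t-1)\theta,\qquad\widehat D_P\le t\theta\ \Rightarrow\ D_P\le(t+1)\theta.\tag{14}$$
The same implications hold for $S_P$. In particular, bits sent over a pair with $D_P>3\theta$ are read correctly.

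The next two lemmas assume that blocks are accurate. The safety of each played profile will use only the accuracy of *earlier* blocks.

### C.2 The Search

**Lemma C.2.** *Run Algorithm 1 from a $16\Lambda_1$-safe $z_0$, in the true game or in the game with a dummy opponent. Then every $z_l$ is $\Lambda_*$-safe in that game, and the output is $4$-safe. If all $\widehat W_{z_l}\ge\gamma\tau^2$, the algorithm returns before round $\bar l$.*

*Proof.* The true parameter $M^\circ$ satisfies the condition of step 2, so a model $M$ exists. The recorded statistics of $M$ and $M^\circ$ differ by at most $2\theta\widehat W\le4\theta W$. By Lemma A.2(c) and (12), $z_0$ is $64\Lambda_1$-safe in $M$. Lemma 4.2 then supplies $\mathcal C$.

By the definition of $\Sigma_l$, we have $\|\phi_f(z_0)\|_{\Sigma_l^{-1}}\le\widehat W_{z_0}(I_f)\le2W^M_{z_0}(I_f)$. So $\mathrm{Nov}_l(z_0)\le2$. Since $\mathrm{Nov}_l$ is continuous on the connected set $\mathcal C$, step 4 is possible.

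There are at most $2n$ statistics per block, so
$$\|M-M^\circ\|^2_{\Sigma_l}\le\theta^2+8n(l+1)\theta^2\le9n(l+1)\theta^2.$$
Suppose $\mathrm{Nov}_l(z)\le4$. By Cauchy–Schwarz and (12), each statistic $f$ at $z$ differs between $M$ and $M^\circ$ by at most $W_z^M(I_f)/(2\Lambda_2)$. Lemma A.2(c) now shows that $z_{l+1}$ is $4\Lambda_2$-safe and that a returned $z^\star$ is $4$-safe.

The same bound gives $\widehat W_{z_{l+1}}\le2W^M_{z_{l+1}}$. Since $\mathrm{Nov}_l(z_{l+1})=4$, some new vector $\phi_f(z_{l+1})/\widehat W_{z_{l+1}}(I_f)$ has $\Sigma_l^{-1}$-norm at least 2. Hence $\det\Sigma_{l+1}\ge5\det\Sigma_l$.

On the other hand, $\|\phi_f\|_2\le n$. So the eigenvalues of $\Sigma_l$ lie between $\theta^2/n^2$ and $\theta^2/n^2+2n^3(l+1)/(\gamma\tau^2)^2$. Reaching round $\bar l$ would contradict (11). ∎

The condition $\widehat W\ge\gamma\tau^2$ holds whenever the profile actually played is $\Lambda_*$-safe, by Lemma A.4(a). The dummy has $W=\eta\ge\gamma\tau^2$.

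### C.3 The Link

**Lemma C.3.** *Run Algorithm 2 at a $\Lambda_1$-safe $z$ where the watcher is $\Lambda$-safe, with $\Lambda\le\Lambda_0$. Every profile played is $16\Lambda_1$-safe, and one of the following holds.*

*(i) Both players stop together, with $D_{\mathsf w}(z,z')>3\theta$ and $D_{\mathsf m}(z',z'')>3\theta$.*

*(ii) Neither player stops, and the watcher is $\Gamma(\Lambda)$-safe at every deviation of the mover at which he is $\Lambda_*$-safe.*

*Proof.* Call the watcher *engaged* if $S_{\mathsf w}(z)>20\theta$. For a probe $z'=z[i,\lambda]$, set
$$Q(i,\lambda)=\begin{cases}D_{\mathsf w}(z,z')&\text{if she is engaged,}\\[2pt] \frac15\max_{j\in\mathsf w}|U_{z'}(j)-U_z(j)|/W_z(j)&\text{otherwise.}\end{cases}$$
Her statistics and $V$ are affine in the mover's sequence form, so $Q$ is proportional to $\lambda$. By (13), $Q(i,\lambda_0)\le\theta$.

Consider a probe with $Q\le10\theta$. It changes each of her $U(j)$ by at most $50\theta W_z(j)$. So $z'$ is $4\Lambda_1$-safe, by Lemma A.2(c,d) and (12). We examine its two possible outcomes.

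**No alarm.** Then $z''=z'$ throughout the inner loop, and by (14) the mover never hears her. We claim that $Q\le5\theta$. By (14), either $D_{\mathsf w}(z,z')\le5\theta$, which proves the claim, or $S_{\mathsf w}(z')\le3\theta$.

In the second case, $|U_{z'}(j)|\le4.5\,\theta W_z(j)$ for all $j\in\mathsf w$. If she were engaged, $Q\le10\theta$ would give $S_{\mathsf w}(z)\le14.5\,\theta$, a contradiction. So she is not engaged, and $Q\le24.5\,\theta/5\le5\theta$.

**Alarm.** By (14), $D_{\mathsf w}(z,z')>3\theta$ and $S_{\mathsf w}(z')>\theta$. She therefore reads the mover's bits correctly.

In her sweep, $D_{\mathsf m}(z',z'')\le\theta$ at amplitude $\lambda_0$, and $D_{\mathsf m}\le5\theta$ whenever he does not hear her. By proportionality, every $z''$ played has $D_{\mathsf m}\le10\theta$. It is thus $16\Lambda_1$-safe by Lemma A.2(c,d).

By Lemma A.4(b), some $j\in\mathsf w$ has $|U_{z'}(j)|\ge12\theta\gamma\tau$. By (4), the probe $z'[j,1/2]$ has $D_{\mathsf m}\ge6\theta$, so he hears her at this probe at the latest. When he does, (14) gives (i).

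An alarm thus ends the algorithm, and a probe without alarm has $Q\le5\theta$. By induction on the amplitude, every probe played has $Q\le10\theta$, so the analysis above covers all of them.

**Proof of (ii).** If there is never an alarm, then $Q(i,1/2)\le5\theta$ for all $i\in\mathsf m$. Let $\tilde z$ be a deviation of the mover at which he is $\Lambda_*$-safe. By Lemma A.2(e), its ratios satisfy $q_i\in[1/C_*,C_*]$. By (5), each statistic $f$ of the watcher satisfies
$$f(\tilde z)-f(z)=\sum_{i\in\mathsf m}2q_i\big(f(z[i,1/2])-f(z)\big).$$
If she is engaged, this has absolute value at most $10nC_*\theta W_z(I_f)$. She is then $4\Lambda$-safe, by Lemma A.2(c) and (12).

If she is not engaged, then $W_z\le C_*W_{\tilde z}$ gives
$$|U_{\tilde z}(j)|\le(20+50nC_*)\theta W_z(j)\le70nC_*^2\theta\,W_{\tilde z}(j)\le W_{\tilde z}(j).$$
By Lemma A.2(b) at $z$, her action probabilities are at least $1/c_\Lambda$. Lemma A.3 shows that she is $\Gamma(\Lambda)$-safe at $\tilde z$. ∎

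### C.4 Proof of Theorem 5.1

We show that, as long as all earlier blocks are accurate, every phase starts at a $\Lambda_0$-safe profile and every block is played at a $\Lambda_*$-safe profile.

In phase 0 we have $W(\rho)=\rho$, so $S_P\le H\le n$. The uniform profile is $\Lambda_0$-safe by Lemma A.3 with $c=n$.

Now suppose a phase starts at a $\Lambda_0$-safe profile. If the first run of Algorithm 2 finds no link, the max-player searches alone. By Lemmas C.2 and C.3(ii), all profiles played are $\Lambda_*$-safe. He ends $4$-safe, and the min-player ends $\Lambda_1$-safe. Lemma C.3 therefore applies to the second run with $\Lambda=4$. If that run also finds no link, the min-player ends $4$-safe and the max-player ends $\Gamma(4)$-safe.

If either run finds a link, all messages are read correctly and are sent at $16\Lambda_1$-safe profiles. Round the two policies one at a time. By (13) and Lemma A.2(c,d), the rounded profile is $16\Lambda_1$-safe. By Lemma C.2, the joint search stays $\Lambda_*$-safe and ends $4$-safe.

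In every case the phase ends at a $\Gamma(4)$-safe profile. Passing to the next phase multiplies $W$ pointwise by a factor in $[1/2,1]$. So the next phase starts $\Lambda_0$-safe, which completes the induction.

By Lemma C.1, the probability that there is a first inaccurate block is at most $\sum_{L\ge1}\delta/(2L^2)\le\delta$. Outside this event, (3) shows that every episode of phase $m$ has
$$\mathrm{NEGap}\le n\Lambda_*2^{-\alpha m},\qquad\mathrm{SeqGap}\le n\Lambda_*2^{-\beta m}.$$
Phase $m$ has at least $2^m$ episodes and at most $J_mN=O(2^mL^4\log(2L/\delta))$ episodes. So an episode $k$ in phase $m$ satisfies $2^m\le k$, and hence $k=O(2^m\log^5(2k/\delta))$. Substituting $2^{-m}=O(\log^5(2k/\delta)/k)$ proves the theorem. ∎

## D Proof of the Lower Bound

*Proof of Theorem 5.3.* **The games.** Put $\Delta=3\varepsilon_K\le1/4$. Both players have actions $\{0,1\}$. The state is the history of joint actions, and both players observe it. Thus $\kappa=1$ and $XA+YB\le4^{H+1}$. Infosets are singletons, so the gaps are defined even for profiles that are not fully mixed.

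Let $s_h^*$ be the step-$h$ state in which all past actions equal 1. At steps $h<H$ the reward is $(1+b-a)/2$, where $a$ and $b$ are the actions of the max-player and the min-player. At step $H$ the reward is Bernoulli with mean $1/2$, except when $a=1$ is played at $s_H^*$. There the mean is $1/2+\Delta$ in the game $G_+$ and $1/2-\Delta$ in the game $G_-$.

**Good profiles rarely reach $s_H^*$.** Fix $h<H$ and consider the subgame at $s_h^*$. By always playing 0, the max-player obtains at least $(H-h+1+\nu(1|s_h^*))/2$. By always playing 0, the min-player pays at most $(H-h+1-\mu(1|s_h^*))/2$. So the two gaps at $s_h^*$ sum to at least
$$\tfrac12\big(\mu(1|s_h^*)+\nu(1|s_h^*)\big)\ge\sqrt{\mu(1|s_h^*)\,\nu(1|s_h^*)}.$$
For $h=1$ this sum of gaps is $\mathrm{NEGap}$, and for $h\ge2$ it is at most $2\,\mathrm{SeqGap}$. A profile meeting both guarantees in episode $k$ therefore reaches $s_H^*$ with probability at most
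$$\pi_k=\eta_k^2(2\varepsilon_k)^{2H-4}.$$

**The games are hard to distinguish.** Modify the algorithm so that it halts just before the first episode $k$ whose profile reaches $s_H^*$ with probability above $\pi_k$. This rule is the same in both games, and it is never triggered when the guarantees hold.

Let $\mathbb P_\pm$ be the law, in $G_\pm$, of the internal randomness and the first $K-1$ episodes of the modified algorithm. The divergence between the two exceptional Bernoulli rewards is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le16\Delta^2\sum_{k<K}\pi_k.$$

**The algorithm must distinguish them.** The max-player's gap at $s_H^*$ is $\Delta$ times the probability of his worse action. The guarantee in episode $K$ thus forces $\mu^K(1|s_H^*)\ge2/3$ in $G_+$ and $\mu^K(1|s_H^*)\le1/3$ in $G_-$.

Let $E$ be the event that the algorithm has not halted and $\mu^K(1|s_H^*)>1/2$. Then $\mathbb P_+(E)\ge3/4$ and $\mathbb P_-(E)\le1/4$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\ge1/2$. Hence $144\,\varepsilon_K^2\sum_{k<K}\pi_k\ge1/2$, which is the stated inequality.

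**The exponents.** Let $\eta_k=\widetilde O(k^{-\alpha})$ and $\varepsilon_k=\widetilde O(k^{-\beta})$ with $\beta>0$. The left side of the stated inequality is
$$\widetilde O\big(K^{-2\beta+\max\{0,\ 1-2\alpha-(2H-4)\beta\}}\big).$$
It tends to zero unless $1-2\alpha-(2H-4)\beta\ge2\beta$, that is, unless $\alpha+(H-1)\beta\le1/2$. ∎
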